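# Four Plants Can Force a Regulator of Full Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that regulates only a restricted class of plants may have a much smaller internal model than the classical $p$ copies of the exosystem. We show that this need not save a single state if the controller must also stabilize every plant in the class. For each $p\ge3$ we construct four stable $p\times p$ plants and a constant reference whose minimal internal model has order two. The controller $I/s$ stabilizes and regulates all four plants, and no real, proper, linear time-invariant controller of order less than $p$ does. With five plants the minimal internal model can have order one. Four is the least possible number among stable square plants with a common feedthrough and no zeros at the reference frequencies: if three such plants can be stabilized and regulated together, then three times the order of the minimal internal model suffices. Finally, for arbitrarily large $p$, six plants can force order at least $p-2$ even though $\varepsilon I/s$ works for all small $\varepsilon>0$.

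## 1. Introduction

By the internal model principle [1, 2], regulating $p$ outputs under all small perturbations of the plant requires $p$ copies of the exosystem. Paunonen and Pohjolainen [3] found that fewer copies may be enough for a restricted class $\mathcal O$ of plants. Laakkonen and Paunonen [4] determined the number of copies in the frequency domain. For the reference signal
$$y_{\rm ref}(t)=\sum_{k=1}^q a_ke^{i\omega_kt}\tag{1}$$
and square plants that are invertible at $i\omega_k$, this number is
$$\sigma_k=\dim\mathcal K_k,\qquad \mathcal K_k=\operatorname{span}\{P(i\omega_k)^{-1}a_k\mid P\in\mathcal O\}.\tag{2}$$
For a stable nominal plant they constructed a controller with only $\sum_k\sigma_k$ states.

The lower bound in [4, Theorem 3.2] concerns controllers that stabilize all of $\mathcal O$. The matching construction guarantees stability only for the nominal plant, and it regulates the other plants if it happens to stabilize them. In the five tank example of [4], one of the simulated loops is indeed unstable. In this paper we ask how much of the reduction survives when the whole class must be stabilized.

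We consider classes of $N$ real, rational, stable $p\times p$ plants that have a common value at infinity and are invertible at the points $i\omega_k$. Let $n(\mathcal O)$ be the least order of a real, rational, proper controller that stabilizes and regulates all of them. For a constant reference we write $\sigma$ for the number in (2).

Our main result, Theorem 3.1, shows that the entire reduction can be lost. For every $p\ge3$ there are a constant reference and a class, stabilized and regulated by $I/s$, with
$$N=4,\qquad\sigma=2,\qquad n(\mathcal O)=p.$$
There is also such a class with $N=5$ and $\sigma=1$. Thus $n(\mathcal O)$ has no upper bound in terms of $N$ and $\sigma$.

In the second part we show that this requires both four plants and a constant term in the reference. Theorem 4.1 gives
$$\sum_k\sigma_k\le n(\mathcal O)\le N\sum_k\sigma_k$$
if $N\le3$ and the problem is solvable. If all $\omega_k$ are nonzero, the problem is always solvable and the bound holds for every $N$.

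The plants in Theorem 3.1 have orders that grow with $p$, and the integral gain is fixed. In the third part we show that six plants of order at most two can force $n(\mathcal O)\ge p-2$, for arbitrarily large $p$, although $\sigma\le2$ and the classical low-gain controller works (Theorem 5.1).

Reduced order internal models were also designed in [5] and [6, Section 4.1], again with stability guaranteed for the nominal plant. Natarajan and Weiss [7] found minimal order regulators for a single stable nonlinear plant. Gündeş [8] gave necessary conditions and a sufficient condition for integral control of several stable plants. The closest earlier lower bound known to us is that of Smith and Sondergeld [9], who showed that the order of a stable stabilizing controller cannot be bounded in terms of the plant order. In our setting stabilization alone is trivial, since the zero controller achieves it.

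We use several familiar ideas: closing low-gain loops one after another [2], viewing stabilization as avoidance [10], and viewing a transfer function as a curve in a Grassmannian [11]. Lemma 3.2 is related to the determinant sign patterns of four $2\times2$ matrices studied in rank-one convexity [12].

## 2. The Simultaneous Output Regulation Problem

All plants and controllers are real, rational and proper, and *order* means McMillan degree. The loop is $e=Pu-y_{\rm ref}$, $u=Ce$. The signal (1) is real, the $\omega_k$ are distinct, and $a_k\ne0$. For a constant reference we omit the index $k$. Standard basis vectors are denoted by $\mathbf e_l$.

### 2.1. The class of plants

We assume that $\mathcal O=\{P_1,\dots,P_N\}$ has the following properties.

- The $P_j$ are stable $p\times p$ plants, and $P_j(\infty)$ does not depend on $j$.
- Every $P_j(i\omega_k)$ is invertible.

### 2.2. Common regulators

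As in [4], $C$ *stabilizes* $P$ if all closed-loop transfer functions belong to $H_\infty$. It then *regulates* $P$ if $(I-PC)^{-1}\hat y_{\rm ref}$ belongs to $H_\infty$.

**The Simultaneous Output Regulation Problem.** *Find a controller that stabilizes and regulates every plant in $\mathcal O$.*

We call a solution a *common regulator* and denote the least order of one by $n(\mathcal O)$. It follows from [4, Theorem 3.2(ii)] that $n(\mathcal O)\ge\sum_k\sigma_k$.

Write a controller of order $n$ as $C=RD^{-1}$, with right coprime real polynomial matrices $R$ and $D$. Then $\deg\det D=n$. Since $C$ is proper, every maximal minor of $\left[\begin{smallmatrix}R\\D\end{smallmatrix}\right]$ has degree at most $n$.

**Lemma 2.1.** *Let $C=RD^{-1}$ be a common regulator.*

1. *The functions $\chi_j=\det(D-P_jR)$ have no zeros on $[0,\infty)$, and they all have the same sign there.*
2. *If $\omega_k=0$ and $v\in\mathcal K_k$ is real, there is a real $h$ with $D(0)h=0$ and $R(0)h=v$.*

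*Proof.* The matrices $D(D-P_jR)^{-1}$ and $R(D-P_jR)^{-1}$ are closed-loop transfer functions. By coprimeness, $(D-P_jR)^{-1}$ has no poles in the closed right half plane. As $s\to\infty$, the ratio $\chi_j/\det D$ tends to $\det(I-P_j(\infty)C(\infty))$, which is nonzero and independent of $j$. This proves the first claim.

Put $h_j=-(D(0)-P_j(0)R(0))^{-1}a_k$. Regulation gives $D(0)h_j=0$, and hence $R(0)h_j=P_j(0)^{-1}a_k$. The second claim follows by linearity. ∎

## 3. Classes That Require the Full Order

**Theorem 3.1.** *Let $p\ge3$, and let $(N,\sigma)=(4,2)$ or $(N,\sigma)=(5,1)$. There are $N$ stable, strictly proper $p\times p$ plants, invertible at $0$, and a constant reference such that*

1. *the minimal internal model has order $\sigma$;*
2. *$I/s$ is a common regulator;*
3. *every common regulator has order at least $p$.*

The proof has three parts. We first find four determinant inequalities that confine a $2\times2$ matrix to a ball. We then build these inequalities into the plants. Finally, we show that they force every common regulator to approximate a given function of degree $p$.

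### 3.1. Four determinant inequalities

Write a real $2\times2$ matrix as
$$W=\begin{bmatrix}x_1+y_1&y_2+x_2\\y_2-x_2&x_1-y_1\end{bmatrix},\qquad x,y\in\mathbb R^2.$$
Then $\det W=|x|^2-|y|^2$. We use the norm $|W|^2=|x|^2+|y|^2$. Define
$$F_1=\begin{bmatrix}25&0\\0&1\end{bmatrix},\quad F_2=\begin{bmatrix}-1&0\\0&-25\end{bmatrix},\quad F_{3,4}=\begin{bmatrix}-12&\pm13\\\mp13&12\end{bmatrix},\quad F_5=\begin{bmatrix}0&5\\5&0\end{bmatrix}.$$
The first four matrices have determinant $25$, and $\det F_5=-25$. Put $f_j=\det(W+F_j)$.

**Lemma 3.2.**

1. *If $|W|=6$, then $\min_{j\le4}f_j\le-11$.*
2. *If $f_jf_5<0$ for all $j\le4$, then $f_1,\dots,f_4>0$ and $|W|<5$.*

*Proof.* With $\Delta=\det W$ we have
$$f_{1,2}=\Delta+25\pm26x_1-24y_1,\quad f_{3,4}=\Delta+25\pm26x_2+24y_1,\quad f_5=\Delta-25-10y_2.$$
Hence $\min_{j\le4}f_j\le\Delta+25-13|x|$. If $|W|=6$, the right side equals $2|x|^2-13|x|-11$, which is at most $-11$.

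In the second claim $f_1,\dots,f_4$ have a common sign $\kappa$, so $\kappa(\Delta+25)>13|x|$. Therefore
$$(\Delta-25)^2-100y_2^2=(\Delta+25)^2-100|x|^2+100y_1^2>0.$$
Thus $\Delta-25$ has the sign of $f_5$, which is $-\kappa$. It follows that $\kappa=1$ and $\Delta<25$. Then $|x|<4$, and
$$|W|^2=2|x|^2-\Delta<2|x|^2-13|x|+25\le25.\qquad∎$$

### 3.2. Construction of the plants

Put
$$Z_*(s)=\operatorname{diag}\Bigl(s,\ s+\frac{s}{(s+1)^{p-2}}\Bigr),\qquad d(s)=s^2\bigl((s+1)^{p-2}+1\bigr).$$
The function $Z_*^{-1}$ is strictly proper of order $p$. Fix a minimal realization $Z_*^{-1}=H(sI-A)^{-1}B$. Then $\det(sI-A)=d$ and $\det Z_*=d/(s+1)^{p-2}$. For every $2\times2$ matrix $Q$ it follows that
$$\det(sI-A-BQH)=(s+1)^{p-2}\det(Z_*-Q).\tag{3}$$

Every real square matrix $F$ with $\det F>0$ is a product of matrices $E_l$ close to $I$. The product $\Omega_F(s)$ of the factors $(sI+E_l)/(s+1)$ is stable and has a stable inverse. Moreover, $\Omega_F(0)=F$ and $\Omega_F(\infty)=I$.

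For $\delta>0$ and $j\le4$ define
$$M_j(s)=\frac{\delta(1+\delta s)^2}{1+\delta^3s}\,\Omega_{F_j}(\delta s),\qquad P_j^0=A+B(Z_*-M_j)H.$$
Both $Z_*$ and $M_j$ equal $sI+O(1)$ at infinity, so $P_j^0$ is proper and stable. By (3), $\det(sI-P_j^0)=(s+1)^{p-2}\det M_j$ has no zeros in the closed right half plane. Also,
$$M_j/\delta\to F_j\quad\text{uniformly on }[0,1]\text{ as }\delta\to0.\tag{4}$$

For the fifth plant choose a real unit vector $v\in\ker H$, and put
$$J=I-2vv^T,\qquad G=A-\delta BF_5H.$$
By (3), $\det(-G)=-25\delta^2$. Hence $\det(-GJ)>0$, and we can define the proper stable plant
$$P_5^0=sI-(s+1)\Omega_{-GJ}(s).$$
It satisfies $P_5^0(0)=GJ$.

For all five plants, $(sI-P_j^0)^{-1}$ is stable and strictly proper. We make the plants strictly proper by setting
$$P_j=\psi P_j^0,\qquad \psi=1-\tau^{2p}\theta,\qquad\theta(s)=\Bigl(\frac{s}{1+\tau s}\Bigr)^{2p}.\tag{5}$$
In the right half plane $|1-\psi(s)|\le\tau|s|$. We can therefore choose $\tau\in(0,\delta]$ so that
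$$\|(1-\psi)P_j^0(sI-P_j^0)^{-1}\|_\infty<1\quad\text{for all }j.$$
Then $(sI-P_j)^{-1}$ is stable. Thus $P_j(0)$ is invertible, and $I/s$ stabilizes $P_j$ and regulates every constant reference.

*The class of four plants.* Take $P_1,\dots,P_4$ and $a=B\mathbf e_1$. The function $T=(sI-A)^{-1}BZ_*$ satisfies $HT=I$ and $(sI-P_j^0)T=BM_j$. Hence it is analytic at $0$, and
$$AT(0)=0,\qquad HT(0)=I,\qquad P_j(0)^{-1}a=-\delta^{-1}T(0)F_j^{-1}\mathbf e_1.\tag{6}$$
Since $F_1^{-1}\mathbf e_1$ and $F_3^{-1}\mathbf e_1$ are independent, $\mathcal K$ is the range of $T(0)$ and $\sigma=2$.

*The class of five plants.* Take $P_1,\dots,P_5$ and $a=Av$. Then $P_j(0)v=a$ for $j\le4$, and $P_5(0)v=-a$. Thus $a\neq0$ and $\sigma=1$.

### 3.3. The lower bound

*Proof of Theorem 3.1.* It remains to prove the third claim for sufficiently small $\delta$. Let $C=RD^{-1}$ be a common regulator of either class. Define
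$$E=D-\psi AR,\qquad L=\psi HR,\qquad\mathcal B=\begin{bmatrix}E&-B\\L&0\end{bmatrix},$$
and put $\alpha=\det E$ and $\beta=\det\mathcal B$. Where $\beta\ne0$, let $Z$ be the lower right $2\times2$ block of $\mathcal B^{-1}$. For any $2\times2$ matrix $Q$,
$$\begin{bmatrix}E&-B\\QL&-I\end{bmatrix}\mathcal B^{-1}=\begin{bmatrix}I&0\\ *&Q-Z\end{bmatrix}.$$
Taking determinants gives
$$\det(E-BQL)=\beta\det(Z-Q).\tag{7}$$
In particular, with $W=(Z-Z_*)/\delta$,
$$\alpha=\beta\det Z,\qquad\chi_j=\delta^2\beta\det(W+M_j/\delta)\quad(j\le4).\tag{8}$$

*Step 1. At $s=0$ we have $\beta\ne0$, $|W|<5$ and $\det(W+F_j)>0$ for $j\le4$.*

All functions in this step are evaluated at $0$. For the class of four plants, Lemma 2.1 gives a $p\times2$ matrix $h$ with $Dh=0$ and $Rh=T$. By (6), $Eh=0$ and $Lh=I$. The block row $[E,\,-B]$ is surjective because $\chi_1\ne0$. Hence $\mathcal B$ is invertible, and the last block column of its inverse is $\left[\begin{smallmatrix}h\\0\end{smallmatrix}\right]$. Thus $W=0$, which proves the claim.

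For the class of five plants, choose a vector $h$ with $Dh=0$ and $Rh=v$. Then $(D-GR)h=-a$, and
$$D-GJR=(D-GR)(I-2hv^TR).$$
The last factor has determinant $-1$. Consequently the five numbers $\det(E+\delta BF_jL)$ are
$$\chi_1,\ \chi_2,\ \chi_3,\ \chi_4,\ -\chi_5.$$
If $\beta\ne0$, the claim follows from (7), Lemma 2.1 and Lemma 3.2(2).

Suppose that $\beta=0$. Since $B$ has rank two, arbitrarily small real perturbations of $E$ and $L$ make $\beta$ nonzero. They preserve the five signs, so the perturbed $W$ satisfies $|W|<5$. By (7), the five determinants then tend to zero with the perturbation. This contradicts $\chi_j\ne0$.

*Step 2. If $\delta$ is small, then $\beta\ne0$ and $|W|<6$ on $[0,1]$.*

Otherwise let $s_1\in(0,1]$ be the first point where this fails. By (8) and Step 1, the four determinants $\det(W+M_j/\delta)$ are positive on $[0,s_1)$. Since $W$ is bounded there and $\chi_j(s_1)\ne0$, equation (8) gives $\beta(s_1)\ne0$. Hence $|W(s_1)|=6$, and the four determinants are nonnegative at $s_1$. By (4), this contradicts Lemma 3.2(1) once $\delta$ is below a threshold independent of $C$.

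It follows that
$$|\alpha-\beta\det Z_*|\le c\,\delta\,|\beta|\quad\text{on }[0,1],\tag{9}$$
where $c$ depends only on $p$.

*Step 3. Passage to the limit.*

Suppose that common regulators of order less than $p$ exist for a sequence $\delta\to0$. The first block column of $\mathcal B$ is the product of $\left[\begin{smallmatrix}R\\D\end{smallmatrix}\right]$ and a matrix that is affine in $\theta$. Laplace expansion and the Cauchy–Binet formula give
$$\alpha=\sum_{l=0}^p\alpha_l\theta^l,\qquad\beta=\sum_{l=0}^p\beta_l\theta^l,$$
where $\alpha_l,\beta_l$ are polynomials in $s$ of degree less than $p$. They are not all zero, since $\beta(0)\ne0$.

Inequality (9) is homogeneous. We may thus normalize the joint coefficient vector of these polynomials to unit length and pass to a convergent subsequence. Since $\theta\to s^{2p}$, the limit polynomials satisfy
$$\sum_{l=0}^p s^{2pl}\bigl[(s+1)^{p-2}\alpha_l-d\,\beta_l\bigr]=0.$$
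Each bracket has degree less than $2p$, so each bracket vanishes. The polynomial $d$ has degree $p$ and is coprime to $s+1$. It therefore divides $\alpha_l$, which forces $\alpha_l=\beta_l=0$ for all $l$. This contradicts the normalization. ∎

**Remark 3.3.** The residue rank $\sigma$ of [4] is still attained in these classes. If $\Pi$ is the orthogonal projection with kernel $\mathcal K$, then $(sI+\varepsilon\Pi)^{-1}$ is a common regulator for small $\varepsilon>0$. Thus $p-\sigma$ of the integrators can be replaced by stable states, but the number of states cannot be lowered.

## 4. Controller Design

The following theorem shows that the number four in Theorem 3.1 is optimal, and that the zero frequency is essential.

**Theorem 4.1.** *Let $\mathcal O$ satisfy the assumptions of Section 2.1. Suppose that either*

- *all $\omega_k$ are nonzero, or*
- *$N\le3$ and a common regulator exists.*

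*Then there is a strictly proper common regulator of order at most $\sum_k\nu_k\sigma_k$, where $\nu_k=N$ if $\omega_k=0$ and $\nu_k=\lfloor N/2\rfloor+1$ otherwise.*

In particular, a solvable problem with three plants and a constant reference needs at most nine states, whatever $p$ is.

We build the controller by repeated extensions. Lemma 4.2 describes one extension, and Lemmas 4.3 and 4.4 bound the number needed.

### 4.1. Extending a controller

In this subsection the plants may be any stable plants with a common input space $U$ and output space $Y$. Put $V=U\oplus Y$, complexified when the frequency is nonzero. For a controller $\dot z=A_cz+B_ce$, $u=H_cz$, define
$$\Gamma_j(\lambda)=\{(u,P_j(\lambda)u)\mid u\in U\},\qquad\Lambda(\lambda)=\{(H_cz,e)\mid\lambda z=A_cz+B_ce\}.$$
Call the controller *admissible* if its closed-loop system matrices with minimal realizations of the plants are Hurwitz. The zero controller is admissible and has $\Lambda(\lambda)=Y$.

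An admissible controller satisfies
$$V=\Lambda(i\omega)\oplus\Gamma_j(i\omega).$$
Indeed, a nonzero vector in the intersection would give an undamped solution of the closed loop. To see that the sum is $V$, fix $x\in V$. Let the controller have the signal pair $\xi$ and the plant the signal pair $\xi+x\eta$. The steady-state response to $\eta=e^{i\omega t}$ decomposes $x$ as required.

We denote the projection onto $\Lambda(i\omega)$ along $\Gamma_j(i\omega)$ by $\pi_j$. The transfer function from $\eta$ to $\xi$ then has the value $-\pi_jx$ at $i\omega$.

An admissible controller is a common regulator if
$$\mathcal K_k\subset\Lambda(i\omega_k)\quad\text{for all }k,\tag{10}$$
where $\mathcal K_k$ is regarded as a subspace of $U$. In that case every closed loop has a solution with $e=0$, and all other solutions converge to it.

Given $x\in V$ and a linear functional $w$ on $V$, we extend a controller with signal pair $\xi$ by
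$$\begin{aligned}(u,e)&=\xi+x\eta,&\dot\eta&=\varepsilon w(\xi)&&\text{if }\omega=0,\\(u,e)&=\xi+2\operatorname{Re}(x\eta),&\dot\eta&=i\omega\eta+\varepsilon w(\xi)&&\text{if }\omega\ne0.\end{aligned}\tag{11}$$
In the first case $x$, $w$ and $\eta$ are real. The new controller is real and strictly proper. It has one additional real state in the first case and two in the second. We denote its subspaces by $\Lambda'(\lambda)$.

**Lemma 4.2.** *Suppose that the controller is admissible and that $\operatorname{Re}w(\pi_jx)>0$ for all $j$.*

1. *The extension (11) is admissible for small $\varepsilon>0$.*
2. *The subspace $\Lambda'(i\omega)$ contains $x$. It tends to $(\Lambda(i\omega)\cap\ker w)+\operatorname{span}\{x\}$ as $\varepsilon\to0$, and equals this subspace if $\omega=0$.*
3. *If $w$ vanishes on $U$, then $\Lambda(\lambda)\cap U\subset\Lambda'(\lambda)$ for every $\lambda$.*

*Proof.* At $\varepsilon=0$ the closed-loop eigenvalues are the old ones and the simple eigenvalue $0$, or the simple eigenvalues $\pm i\omega$. By the value of the transfer function from $\eta$ to $\xi$, the eigenvalue $i\omega$ moves to
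$$i\omega-\varepsilon w(\pi_jx)+O(\varepsilon^2).$$
This proves the first claim.

The second claim is immediate from (11) if $\omega=0$. Otherwise (11) gives
$$\Lambda'(i\omega)=\Bigl\{\xi+x\eta+\frac{\varepsilon\bar w(\xi)}{2i\omega}\bar x\Bigm|\xi\in\Lambda(i\omega)\cap\ker w,\ \eta\in\mathbb C\Bigr\},$$
which implies the claim. For the third claim, set the new states equal to zero. ∎

### 4.2. The zero frequency

Let $\Gamma_1,\dots,\Gamma_N$ be subspaces of codimension $p$ in a real space $V$. A *complement* is a subspace complementary to all of them. For a complement $\Lambda$, let $\pi_j^\Lambda$ be the projection onto $\Lambda$ along $\Gamma_j$.

Write $\Lambda\sim\Lambda'$ if the maps $\pi_j^\Lambda:\Lambda'\to\Lambda$ have determinants of one sign in fixed bases. This is an equivalence relation on complements. We call $\Lambda\to\Lambda'$ a *step* if $\Lambda\sim\Lambda'$ and $\dim(\Lambda\cap\Lambda')\ge p-1$.

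If $\Lambda'=(\Lambda\cap\ker w)\oplus\operatorname{span}\{x\}$, the determinants are proportional to the numbers $w(\pi_j^\Lambda x)$. Hence Lemma 4.2 realizes every step with one new state, after changing the sign of $w$ if necessary. By separation we also obtain the following criterion:
$$\text{if }0\notin\operatorname{conv}\{\pi_j^\Lambda x\}_j,\text{ then one step leads to a complement containing }x.\tag{12}$$

**Lemma 4.3.** *Let $N\le3$, $\Lambda\sim\Lambda^*$ and $0\ne v\in\Lambda^*$. At most $N$ steps lead from $\Lambda$ to a complement containing $v$.*

*Proof.* Write $\pi_j=\pi_j^\Lambda$ and $v_j=\pi_jv$. These vectors are nonzero, so (12) settles the case $N=1$. We use two observations.

First, for $x\in V$, a functional $w$ on $\Lambda$ and small $t$, the subspace $\{y+tw(y)x\mid y\in\Lambda\}$ is one step from $\Lambda$. If we identify it with $\Lambda$ through $y$, the vectors $v_j$ change to
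$$v_j(t)=v_j-t\,w(v_j)\,\pi_jx+O(t^2).\tag{13}$$

Second, suppose that for some set of indices $j$ the $v_j$ lie in a subspace $S\subset\Lambda$ and the $\pi_j$ agree modulo $S$. Then $S^*=\{x\in\Lambda^*\mid\pi_jx\in S\}$ contains $v$ and is the same for these indices. The induced maps $\Lambda^*/S^*\to\Lambda/S$ coincide. Thus, for these indices,
$$\text{the isomorphisms }\pi_j:S^*\to S\text{ have determinants of one sign.}\tag{14}$$

We begin by removing opposite pairs. Suppose that $v_i=-cv_j$ with $c>0$. By (14), $\pi_i$ and $\pi_j$ do not agree modulo $\operatorname{span}\{v_j\}$. By (13),
$$v_i(t)+cv_j(t)=tc\,w(v_j)(\pi_ix-\pi_jx)+O(t^2).$$
For generic $w,x$ and small $t\ne0$, every such pair becomes independent, and no new opposite pair appears. If $N=2$, criterion (12) now finishes the proof.

Let $N=3$, and denote the new complement again by $\Lambda$. We show that two further steps suffice. By (12) we may assume that $0\in\operatorname{conv}\{v_j\}$. As there are no opposite pairs, $\sum_jc_jv_j=0$ with all $c_j>0$. The space $S=\operatorname{span}\{v_j\}$ is a plane, and the $v_j$ are pairwise independent. Moreover,
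$$\sum_jc_jv_j(t)=-t\sum_jc_jw(v_j)\pi_jx+O(t^2).$$
As $w$ varies, $(c_jw(v_j))_j$ runs through all triples with sum zero. If the $\pi_j$ do not all agree modulo $S$, we can therefore make the coefficient of $t$ lie outside $S$. One step then makes the $v_j$ independent, and (12) gives the last step.

It remains to treat the case where the $\pi_j$ agree modulo $S$. Write $S^*=\operatorname{span}\{v,x_0\}$ and $b_j=\pi_jx_0$. By (14), we can orient $S$ so that $\det(v_j,b_j)>0$ for all $j$. The set
$$\mathcal T=\{y\in S\mid\det(v_j,b_j-y)>0\text{ for all }j\}$$
contains $0$. It is an open triangle because $\sum_jc_jv_j=0$, and its sides lie on the lines $b_j+\mathbb Rv_j$.

Adding a multiple of $v$ to $x_0$ does not change $\mathcal T$. We may thus assume that $b_1$ is the midpoint of a side. Then $\mathcal T\not\subset\operatorname{conv}\{b_j\}$. Otherwise this convex hull would be a nondegenerate triangle whose vertex $b_1$ is not an extreme point.

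Choose $y\in\mathcal T\setminus\operatorname{conv}\{b_j\}$ and put $x=x_0-y$, so that $\pi_jx=b_j-y$. Write $\Lambda=S\oplus S'$. There is a functional $w$ on $\Lambda$ that vanishes on $S'$ and satisfies $w(\pi_jx)>0$ for all $j$. Consider
$$\Lambda\ \to\ \ker w+\operatorname{span}\{x\}\ \to\ S'+\operatorname{span}\{v,x\}.$$
The first arrow is a step by the choice of $w$. The last subspace is a complement equivalent to $\Lambda$, because $y\in\mathcal T$. It shares the hyperplane $S'+\operatorname{span}\{x\}$ with the middle subspace, so the second arrow is also a step. ∎

### 4.3. Nonzero frequencies

**Lemma 4.4.** *Let $\omega\ne0$, let all $P_j(i\omega)$ be invertible, and let $v$ be a complex vector in $U$. Every admissible controller can be extended to an admissible controller with $v\in\Lambda(i\omega)$ by at most $\lfloor N/2\rfloor+1$ extensions (11), with $w$ vanishing on $U$.*

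*Proof.* Write $\Lambda=\Lambda(i\omega)$ and assume that $v\notin\Lambda$. Then $\pi_jv\notin U$, since otherwise $v-\pi_jv\in\Gamma_j(i\omega)\cap U=\{0\}$. Choose $w$ vanishing on $U$ such that all $g_j=w(\pi_jv)$ are nonzero. After multiplying $w$ by a complex constant, the points $\zeta_j=-1/g_j$ lie off both axes, and at most $N/2$ of them have positive real part.

Let $t_1<\dots<t_r$ be these positive real parts, and put $t_0=0$. No closed disc with diameter $[t_{l-1},t_l]$ contains a point $\zeta_j$. If $r>0$, increase $t_r$ slightly while keeping this property. Now $\operatorname{Re}\zeta_j<t_r$ for all $j$, also when $r=0$.

Choose $x_0\in\Lambda$ with $w(x_0)=1$. Put $x_l=x_0+t_lv$ for $l\le r$ and $x_{r+1}=v$, and let
$$\Lambda_l=(\Lambda\cap\ker w)+\operatorname{span}\{x_l\}.$$
For $l\le r$ we have $w\circ\pi_j^{\Lambda_l}=(1+t_lg_j)^{-1}\,w\circ\pi_j$. Indeed, both sides vanish on the hyperplane $\Gamma_j(i\omega)+(\Lambda\cap\ker w)$ and equal $1$ at $x_l$. Hence
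$$w(\pi_j^{\Lambda_{l-1}}x_l)=\frac{t_l-\zeta_j}{t_{l-1}-\zeta_j}\quad(1\le l\le r),\qquad w(\pi_j^{\Lambda_r}x_{r+1})=\frac1{t_r-\zeta_j}.$$
All these numbers have positive real part.

Apply Lemma 4.2 successively with $x_1,\dots,x_{r+1}$. The inequalities are strict and depend continuously on the subspaces. At each stage we can therefore choose $\varepsilon$ so small that the remaining inequalities persist. The final subspace contains $v$. ∎

*Proof of Theorem 4.1.* Start with the zero controller. If some $\omega_k=0$, take any common regulator $RD^{-1}$, and let $\Lambda^*$ be the range of $\left[\begin{smallmatrix}R(0)\\D(0)\end{smallmatrix}\right]$. Since $\pi_j^Y(u,e)=e-P_j(0)u$, Lemma 2.1 gives $\Lambda^*\sim Y$ and $\mathcal K_k\subset\Lambda^*$.

Insert the vectors of a real basis of $\mathcal K_k$ into $\Lambda(0)$ one at a time. To do so, apply Lemma 4.3 in $V/K$, where $K$ is the span of the vectors already inserted. The projections are the identity on $K$, so equivalence passes to the quotient and steps lift to $V$. By Lemma 4.2, this uses at most $N\sigma_k$ states.

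Next, for each $\omega_k>0$, insert a basis of $\mathcal K_k$ using Lemma 4.4. By Lemma 4.2(3), no vector inserted earlier is lost. This uses at most $2\nu_k\sigma_k$ real states. It also covers $-\omega_k$, because the controller is real. The resulting controller satisfies (10). ∎

## 5. Classes That Admit a Low-Gain Controller

If $P$ is stable and $P(0)$ is Hurwitz, then $\varepsilon I/s$ stabilizes $P$ for all small $\varepsilon>0$; see [2] or [4, Theorem 4.4]. Even when this holds throughout the class, almost all $p$ states may be needed.

**Theorem 5.1.** *For arbitrarily large $p$ there are six stable $p\times p$ plants of order at most two, with a common value at infinity, and a constant reference such that*

1. *$\sigma\le2$;*
2. *all $P_j(0)$ are Hurwitz, so that $\varepsilon I/s$ is a common regulator for all small $\varepsilon>0$;*
3. *every common regulator has order at least $p-2$.*

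The idea is to confine the graph of the controller to a thin neighborhood of an elliptic curve. We use two standard facts about the Grassmannian $\mathrm{Gr}\subset\mathbb P^9$ of two-dimensional subspaces, or planes, in $\mathbb C^5$.

- **(G1)** A general $\mathbb P^4$ meets $\mathrm{Gr}$ transversally in a smooth irreducible curve of degree five and genus one, and this curve spans the $\mathbb P^4$. This follows from Bertini's theorem and adjunction, since $\mathrm{Gr}$ has dimension six, degree five and canonical bundle $\mathcal O(-5)$; see [13].
- **(G2)** A sequence of holomorphic maps $\mathbb P^1\to\mathrm{Gr}$ of bounded degree has a subsequence whose images converge, in the Hausdorff metric, to a finite union of holomorphic images of $\mathbb P^1$. This is a case of Gromov compactness [14, Chapter 5].

*Proof. Step 1. Six skew forms.*

Skew forms on $\mathbb C^5$ are linear functions of the Plücker coordinates. Up to scale, those of rank two form another copy of $\mathrm{Gr}$. For a general five-dimensional space of forms, (G1) therefore applies both to its common zero set $\mathcal E\subset\mathrm{Gr}$ and to the set $\mathcal E'$ of its rank-two elements.

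Such a space is spanned by rank-two forms. Hence the five-tuples of rank-two forms that span such a space contain a nonempty Zariski open set. We choose a real tuple $\varphi_1,\dots,\varphi_5$ in this set.

The smooth curve $\mathcal E'$ has a real point, so it has infinitely many. Only finitely many lie in any given hyperplane of its span. Thus some real rank-two form $\varphi_6$ is a combination of $\varphi_1,\dots,\varphi_5$ with all coefficients nonzero. After rescaling,
$$\varphi_1+\dots+\varphi_6=0.$$

The curve $\mathcal E$ has odd degree and hence a real point $\Lambda_0$. Write $\varphi_6=f\wedge g$ with real covectors. By transversality $\varphi_6$ does not vanish to second order at $\Lambda_0$, so we may assume that $f|_{\Lambda_0}\ne0$. Choose a real $g'$ such that $\rho=f\wedge g'$ is nonzero on $\Lambda_0$. Put $\varphi_j^\delta=\varphi_j$ for $j\le5$ and $\varphi_6^\delta=\varphi_6+\delta\rho$. For small $\delta>0$ these forms have rank two, and
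$$\varphi_1^\delta+\dots+\varphi_6^\delta=\delta\rho.\tag{15}$$
Let $\Gamma_j\subset\mathbb R^5$ be their kernels. A real plane is a complement exactly when no $\varphi_j^\delta$ vanishes on it. In fixed bases, the determinant of $\pi_j^\Lambda:\Lambda'\to\Lambda$ is $\varphi_j^\delta(\Lambda')/\varphi_j^\delta(\Lambda)$.

*Step 2. An auxiliary regulation problem.*

Complete the functions $\varphi_1/\rho,\dots,\varphi_5/\rho$ by a function $t$ to real local coordinates centered at $\Lambda_0$. Fix a small $t_1>0$ and consider the arc
$$\varphi_j/\rho=\delta/6\quad(j\le5),\qquad0\le t\le t_1.$$
By (15), all six ratios $\varphi_j^\delta/\rho$ are positive on it. Its endpoints $\Lambda_0^\delta$ and $\Lambda_1^\delta$ tend to distinct points $\Lambda_0,\Lambda_1\in\mathcal E$ as $\delta\to0$. These two planes intersect trivially, since otherwise $\mathcal E$ would contain a line.

Fix a real $u_0\notin\Lambda_0+\Lambda_1$, and put
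$$Y=\Lambda_0^\delta,\qquad U=\Lambda_1^\delta+\mathbb Ru_0.$$
Then $\mathbb R^5=U\oplus Y$, and $\Gamma_j$ is the graph of a constant $2\times3$ plant $\Phi_j:U\to Y$.

Nearby points of the arc are joined by two steps, obtained by replacing basis vectors one at a time. By compactness and Lemma 4.2, some admissible controller for these plants has $\Lambda(0)=\Lambda_1^\delta$. This plane is a complement contained in $U$, so each $\Phi_j$ maps it onto $Y$. The controller therefore regulates every constant reference.

Fix $0\ne b\in Y$. Let $p(\delta)$ be the least order of a strictly proper controller that stabilizes and regulates all $\Phi_j$ for the reference $b$.

*Step 3. We have $p(\delta)\to\infty$ as $\delta\to0$.*

Suppose that $p(\delta)$ is bounded along a sequence. For a controller $RD^{-1}$ of this order, the range $\gamma(s)$ of $\left[\begin{smallmatrix}R(s)\\D(s)\end{smallmatrix}\right]$ defines a holomorphic map $\gamma:\mathbb P^1\to\mathrm{Gr}$ of degree $p(\delta)$, with $\gamma(\infty)=Y$.

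Since the controller is strictly proper, $\det(D-\Phi_jR)/\det D\to1$ at infinity. The proof of Lemma 2.1 now shows that the six numbers $\varphi_j^\delta(\gamma(s))$ have a common sign for each $s\in[0,\infty]$. It also shows that $\gamma(0)\cap U\ne\{0\}$. By (15), the six numbers are uniformly $O(\delta)$ when evaluated on unit Plücker vectors.

Along a subsequence, the sets $\gamma([0,\infty])$ therefore converge to a connected compact subset of $\mathcal E$. This subset contains $\Lambda_0$. It also contains a plane that meets $\Lambda_1+\mathbb Ru_0$ nontrivially, which $\Lambda_0$ does not. Hence it is infinite.

By (G2), some rational curve meets $\mathcal E$ in infinitely many points and thus equals $\mathcal E$. This is impossible, since $\mathcal E$ has genus one.

*Step 4. The square plants.*

Let $p=p(\delta)$, and let $H(sI-A)^{-1}B$ be a minimal realization of a controller attaining this order. Define
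$$P_j(s)=A+\frac{B\Phi_jH}{s+1},\qquad a=Bb.$$
The matrices $P_j(0)$ are the closed-loop matrices of the auxiliary problem, so they are Hurwitz. The equilibrium of the $j$th auxiliary loop is $z_j=P_j(0)^{-1}a$. Regulation gives
$$\Phi_jHz_j=b,\qquad Az_j=0.$$
Thus $z_j\ne0$ and $a\ne0$. The pair $(A,B)$ is controllable with two inputs, so $\sigma\le\dim\ker A\le2$.

Let $C$ be a common regulator of the $P_j$ of order $n$. Its $j$th loop can be written, with $\xi\in\mathbb R^2$, as
$$\dot\xi=-\xi+e',\qquad u=C(Au+B\xi),\qquad e'=\Phi_jHu-b.$$
The second equation is well posed because $A=P_j(\infty)$. The first two equations define a strictly proper controller from $e'$ to $Hu$. It has $n+2$ states, does not depend on $j$, and stabilizes every $\Phi_j$.

Since $C$ regulates $P_j$, we have $u\to z_j$ and hence $e'\to0$. The definition of $p(\delta)$ gives $n+2\ge p$. ∎

## 6. Example

We illustrate the design of Section 4 with the $2\times2$ plants
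$$P_1=\frac{I}{s+1},\qquad P_2=-\frac{I}{s+1}$$
and the constant reference $a=\mathbf e_1$. Here $\sigma=1$.

No controller $K/s$ of the form used in [4] is a common regulator, whatever the rank of $K$. A nonzero eigenvalue $\lambda$ of $K$ gives the closed-loop factors $s^2+s\mp\lambda$. Their stability would require both $\operatorname{Re}\lambda<0$ and $\operatorname{Re}\lambda>0$. A nonzero nilpotent $K$ leaves a closed-loop pole at $0$, and $K=0$ does not regulate.

At $\Lambda=Y$ the two projections of $v=(\mathbf e_1,0)$ are opposite. We make one step with $x=(\mathbf e_2,\mathbf e_1)$ and $w(u,e)=\mathbf e_1^Te$. The new projections have $Y$-components $(\mp1,-1)$. A second step with $x=v$ and $w(u,e)=-\mathbf e_2^Te$ is therefore possible. With gains $1$ and $\varepsilon$ we obtain
$$C(s)=\begin{bmatrix}0&-\varepsilon/s\\1/(s+1)&0\end{bmatrix}.$$
Both loops have the characteristic polynomial $s(s+1)^3+\varepsilon$, which is Hurwitz for $0<\varepsilon<8/9$. For these gains $C$ is a common regulator of order $N\sigma=2$.

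## 7. Conclusions

When a whole class must be stabilized, the size of the minimal internal model does not bound the order of a linear time-invariant controller. Under the assumptions of Section 2.1, a solvable problem with at most three plants needs at most a fixed multiple of that size. Four plants can require all $p$ states of the classical integral controller. If the reference has no constant term, a bound independent of $p$ holds for any number of plants.

We have not shown that the factors $\nu_k$ in Theorem 4.1 are optimal. It also remains open whether four plants can force unbounded order when $\sigma=1$, and whether four or five plants suffice in Theorem 5.1.
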